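# Mechanism Design for Distance Metric Learning with Reused Objects

Claude

*Autonomous unpublished manuscript*

## Abstract

A Mahalanobis metric in dimension $d$ has $D=d(d+1)/2$ parameters. When it is learned from paid workers who compare objects from a small pool, every object appears in many pairs, and the queries are strongly dependent. We study what this reuse costs. Consider an arbitrary list of $N$ pairs that uses no object more than $\Delta$ times. On a random pool, we prove that the least singular value of the design is at least $2(\sqrt N-\sqrt D-\sqrt{2d\Delta})$, up to an explicit error term. From this we obtain the exact asymptotic error, and a dominant strategy mechanism that is asymptotically optimal among all task assignments, effort levels, payments and estimators. We also locate the threshold for identifiability. If $\Delta<d/2$, then on almost every pool any $D$ of the pairs determine the metric, and this fails for every bound above $d/2$.

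## Résumé

Nous étudions l'apprentissage d'une métrique de Mahalanobis auprès de travailleurs rémunérés lorsque chaque objet intervient dans de nombreuses comparaisons. Pour des objets aléatoires et une affectation quelconque des paires, nous minorons la plus petite valeur singulière du plan d'expérience. Nous en déduisons un mécanisme asymptotiquement optimal. Nous montrons aussi que le seuil de réutilisation garantissant l'identifiabilité est $d/2$.

## Contents

1. Introduction
2. Distance Metrics and Task Assignments
3. Mechanism Design
4. Metric Learning with Reused Objects
5. Conclusion

# 1 Introduction

Clustering and nearest neighbor methods are only as good as the distance they are given. Since [21], a common remedy has been to fit a squared distance $(z-z')^TM(z-z')$, with $M\succeq0$, to judgments about pairs of objects. These judgments are often bought from workers, whose accuracy depends on an effort that the buyer cannot see.

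Cai, Daskalakis and Papadimitriou [8] showed how to buy such effort at cost in regression. Aboutalebi [1] carried their payments over to metric learning and posed the problem of *metric learning with strategic workers* (MLSW). The problem is to choose pairs from a pool, effort levels and payments so as to minimize error plus expenditure.

In [1], the choice of pairs and efforts is left to a heuristic with no approximation guarantee. The heuristic minimizes a bound involving the inverse of a design matrix, and the size of this inverse is not estimated. The required rank is established for assignments containing all pairs of a simplex.

The difficulty is that $O(d)$ objects have only $O(d^2)$ coordinates, while the design matrix built from them has order $d^4$ entries. Our goal is to control this matrix for every assignment that spreads its pairs over the pool. We prove three results.

- **Conditioning (Theorem 1).** For objects with independent coordinates, the least singular value obeys a bound of Bai–Yin type. Reuse enters its leading part only through the term $\sqrt{2d\Delta}$. In particular, $(1+\varepsilon)D$ workers and $O(d/\varepsilon^2)$ objects give a stable design.
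- **Optimal mechanism (Theorem 2).** For such pools, MLSW reduces to minimizing an explicit function of the efforts. With many workers of comparable precision, every balanced assignment is optimal up to a factor $1+o(1)$. With equal noise variance $\sigma^2$ and $d\Delta=o(N)$, the error is $(2+o(1))\sigma^2D/(N-D)$.
- **Identifiability (Theorem 3).** Every assignment with $\Delta<d/2$ has the largest possible rank on almost every pool. The threshold $d/2$ cannot be raised.

## 1.1 Outline

Chapter 2 fixes notation and reviews earlier work on the design matrix. Chapter 3 describes the workers and recalls two known facts about payments and estimation. Chapter 4 contains our results and their proofs. Chapter 5 lists what remains open.

# 2 Distance Metrics and Task Assignments

Let $\mathrm{Sym}$ be the $D$-dimensional space of real symmetric $d\times d$ matrices, with the Frobenius norm. The pool consists of objects $z_1,\dots,z_m\in\mathbb R^d$.

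**Definition 1 (Assignment).** An assignment is a simple graph $G=([m],E)$ with $N$ edges, one for each worker. Its *load* $\Delta$ is its maximum degree. The worker on edge $e=ij$ receives $x_e=z_i-z_j$.

For weights $w_e\ge0$, define an operator $\mathcal V_w$ on $\mathrm{Sym}$ by

$$\langle A,\mathcal V_wA\rangle=\sum_{e\in E}w_e\,(x_e^TAx_e)^2. \tag{2.1}$$

We write $\mathcal V$ when all weights are 1. Exact labels determine the metric if $\mathcal V$ has rank $D$. The small eigenvalues of $\mathcal V$ govern the effect of noise.

## 2.1 Earlier work on the rank

Theorem 3 of [1] gives rank $D$ for a simplex. Connelly [10] proved the same for generic points whenever every vertex has degree at least $d$. Both results concern heavily used objects. Disjoint unions of cliques correspond to quadrics containing generic linear spaces, which were studied in [9]. A related spanning condition appears in preference learning [20].

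If $x_ex_e^T$ is replaced by $z_iz_j^T+z_jz_i^T$, the rank question is dual to graph rigidity [7]. The minimum degree conjecture of Krivelevich, Lew and Michaeli [18], studied further in [14, 16], then predicts a load threshold near half the dimension. That conjecture suggested the form of our Theorem 3.

## 2.2 Earlier work on conditioning

An $N\times D$ matrix with i.i.d. standardized entries of finite fourth moment has least singular value close to $\sqrt N-\sqrt D$ [4]. Spectra and extreme eigenvalues for independent tensor-valued rows are studied in [2, 17]. Recovery guarantees for metric learning such as [15] draw the comparisons at random from the pool. The matrix chaos inequalities of [6] allow dependent rows, and bound the largest singular value up to constant or logarithmic factors. We know of no earlier bound on the least singular value, with the correct leading constants, for an arbitrary prescribed graph.

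# 3 Mechanism Design

We use the model of [1], with labels on the scale of squared distances. A worker $e$ who exerts effort $t_e>0$ returns

$$y_e=x_e^TM^*x_e+\epsilon_e,\qquad \epsilon_e\sim\mathcal N(0,\sigma_e(t_e)^2),$$

independently of the others. Each $\sigma_e$ is known, positive, differentiable, convex and strictly decreasing. We call $\pi_e=\sigma_e(t_e)^{-2}$ the worker's *precision*. Her utility is her expected payment minus $t_e$.

**Definition 2 (MLSW).** A distribution $F$ of test differences is given, and $\|A\|_{(F)}^2=\mathbb E_{x\sim F}(x^TAx)^2$. A solution consists of pairs for the hired workers, efforts $t$, payments $p_e$ and an estimator $\hat M$. It must be *individually rational*: at $t$, all utilities are nonnegative for every $M^*\succeq0$. For a given $\alpha>0$, its cost is

$$\sup_{M^*\succeq0}\ \mathbb E\Big[\|\hat M-M^*\|_{(F)}^2+\alpha\sum_ep_e\Big]. \tag{3.1}$$

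This is the objective of [1], taken in the worst case over the unknown metric and with the estimator left to the designer. Our solutions will also make $t$ a *unique dominant strategy equilibrium* (UDSE): each $t_e$ is the unique best effort, whatever the other workers do.

**Lemma 1 ([8]; [1, Theorem 1]).** *Suppose that for every $e$ we can write $x_ex_e^T=\sum_{f\ne e}c_{ef}x_fx_f^T$. Then every effort profile $t$ is the UDSE of some payments under which all utilities at $t$ are zero.*

*Proof.* Pay $p_e=a_e-b_e(y_e-\sum_{f\ne e} c_{ef}y_f)^2$, with $b_e=-1/(2\sigma_e(t_e)\sigma_e'(t_e))$. At efforts $s$, worker $e$ has utility

$$a_e-b_e\sigma_e(s_e)^2-b_e\sum_{f\ne e}c_{ef}^2\sigma_f(s_f)^2-s_e .$$

This is strictly concave in $s_e$, is stationary at $t_e$, and does not involve $M^*$. Choose $a_e$ to make it zero at $s=t$. □

Let $\Sigma$ be the operator with $\langle A,\Sigma A\rangle=\|A\|^2_{(F)}$. It will always be positive definite. For a subspace $S\subseteq\mathrm{Sym}$, the notation $|_S$ denotes compression to $S$.

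**Lemma 2.** *For every $S$, every estimator has worst-case error at least $\operatorname{tr}\big(\Sigma|_S\,(\mathcal V_\pi|_S)^{-1}\big)$, read as $\infty$ if the inverse does not exist. If $\mathcal V_\pi$ is invertible, weighted least squares followed by $\|\cdot\|_{(F)}$-projection onto the PSD cone has worst-case error $\operatorname{tr}(\Sigma\mathcal V_\pi^{-1})$.*

*Proof.* The PSD cone contains translates of arbitrarily large balls of $S$. In a Gaussian linear model, the minimax quadratic risk over such balls tends to the risk of least squares on $S$ [19, Chapter 5], which is the stated trace. For the second claim, projection onto a closed convex set containing $M^*$ cannot increase the error. □

# 4 Metric Learning with Reused Objects

## 4.1 Conditioning of an Arbitrary Assignment

By Lemmas 1 and 2, both incentives and accuracy come down to $\mathcal V_w$. Our main estimate is the following.

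**Theorem 1.** *Let the coordinates $z_{ip}$ be independent, with mean 0, variance 1 and $|z_{ip}|\le K$. Fix an assignment of load $\Delta$ and weights $w_e\in[0,1]$ with sum $W$. Let $L$ be a positive multiple of 4 with $KL\le\sqrt d$, and put*

$$\rho=\sqrt D+\sqrt{2d\Delta}+6KL(\sqrt m+\sqrt d).$$

*If $\rho\le\sqrt W$, then for every $\eta>0$, with probability at least $1-D(1+\eta)^{-L/2}$,*

$$\lambda_{\min}(\mathcal V_w)\ \ge\ 4(\sqrt W-\rho)^2-8\eta W. \tag{4.1}$$

We first prove such a bound in mean square, for test matrices that depend on the pool through functions of low order. A moment argument then turns it into a bound for all test matrices. The splitting into raising and lowering operators is modeled on the treatment of free variables in [5, 12].

First, we fix some notation. Call $s=(i,p)$ a *site*. Let $H$ be the space of square integrable functions of the pool, and let $\mathbb E_s$ average over $z_s$. Define operators on $H$ by

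$$Q_s=I-\mathbb E_s,\qquad c_sf=z_s\,\mathbb E_sf,\qquad b_sf=Q_s(z_sQ_sf).$$

Multiplication by $z_s$ equals $c_s+c_s^*+b_s$. Operators at different sites commute, and

$$c_s^*c_s=I-Q_s,\qquad c_sc_s^*\preceq Q_s,\qquad\|b_s\|\le K.$$

The Efron–Stein decomposition [11] is the orthogonal sum $H=\bigoplus_UH^U$ over sets $U$ of sites. On $H^U$, the projection $Q_s$ is the identity if $s\in U$ and zero otherwise. We call $|U|$ the *order*, and write $H_L$ for the sum of the components of order at most $L$.

The operator $c_s$ adds $s$ to $U$, and kills $H^U$ if $s\in U$. The operator $b_s$ preserves $H^U$, and kills it if $s\notin U$. For a set $S$ of sites, put $Q_S=\sum_{s\in S}Q_s$. The row and column counts $R_i=\sum_pQ_{ip}$ and $C_p=\sum_iQ_{ip}$ satisfy

$$\sum_iR_i=\sum_pC_p\preceq L\quad\text{on }H_L. \tag{4.2}$$

**Lemma 3.** *Let $S$ and $S'$ be sets of sites, and let all $f_s,f_{ss'}$ lie in $H$.*

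*(a) $\|\sum_{s\in S}c_sf_s\|^2\le\sum_s\langle f_s,(1+Q_S)f_s\rangle$, with equality if $Q_Sf_s=0$ for all $s$.*

*(b) If $S\cap S'=\emptyset$ and $\Pi$ projects onto $\ker Q_S\cap\ker Q_{S'}$, then*

$$\sum\|\Pi f_{ss'}\|^2\le\Big\|\sum_{s\in S,\,s'\in S'}c_sc_{s'}f_{ss'}\Big\|^2\le\sum\langle f_{ss'},(1+Q_S)(1+Q_{S'})f_{ss'}\rangle .$$

*(c) If $S=S'$, the upper bound in (b) holds with the operator $(2+Q_S)(1+Q_S)$.*

*Proof.* Expand the square in (a). The diagonal terms are at most $\|f_s\|^2$. For $s\ne s'$,

$$\langle c_sf_s,c_{s'}f_{s'}\rangle=\langle c_{s'}^*f_s,c_s^*f_{s'}\rangle\le\tfrac12\langle f_s,Q_{s'}f_s\rangle+\tfrac12\langle f_{s'},Q_sf_{s'}\rangle .$$

Summing proves the inequality. If all $Q_Sf_s$ vanish, the cross terms are zero and the diagonal terms equal $\|f_s\|^2$.

For (b) and (c), split the $f_{ss'}$ along the joint eigenspaces of $Q_S$ and $Q_{S'}$. Every $c_sc_{s'}$ shifts the eigenvalues in the same way, so different pieces have orthogonal images. Apply (a) twice to each piece. □

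Let $X:\mathrm{Sym}\to\mathbb R^E$ be the random map $(XA)_{ij}=z_i^TAz_j$. It also acts on random symmetric matrices $\xi\in\mathrm{Sym}\otimes H$, by

$$(X\xi)_{ij}=\sum_{p,q}z_{ip}z_{jq}\,\xi_{pq}.$$

Define $X_+$ by replacing $z_{ip}z_{jq}$ with $c_{ip}c_{jq}$. Define $X_-$ by replacing it with $c^*_{ip}c^*_{jq}$. Put $X_0=X-X_+-X_-$.

**Lemma 4.** *Let $L<d$, and let $\xi\in\mathrm{Sym}\otimes H_L$ and $\psi\in\mathbb R^E\otimes H_L$ be unit vectors. Then:*

*(i) $W-\Delta L\le\sum_ew_e\|(X_+\xi)_e\|^2\le W+\Delta L+L^2$;*

*(ii) $\binom{d-L}2\le\|X_-^*\psi\|^2\le\binom{d+L+1}2$;*

*(iii) $\|X_0\xi\|\le\sqrt{2(\Delta+L)}\,(\sqrt{d+L}+KL)+2KL\sqrt{d+L}+K^2L^2$;*

*(iv) $\|\sum_eu_e(X_+\xi)_e\|\le(L+2)\|u\|$ for every $u\in\mathbb R^E$.*

*Proof.* (i) Apply Lemma 3(b) to rows $i$ and $j$ for each edge $ij$. On a component of order at most $L$, at most $\Delta L$ edges meet an occupied row. This gives the lower bound. By (4.2), $\sum_{ij\in E}w_{ij}(1+R_i)(1+R_j)\preceq W+\Delta L+L^2$, which gives the upper bound.

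(ii) Extend $\psi$ symmetrically to ordered pairs, with zeros outside $E$. Then $\sum_{i,j}\|\psi_{ij}\|^2=2$ and

$$(X_-^*\psi)_{pq}=\tfrac12\sum_{i,j}c_{ip}c_{jq}\psi_{ij}.$$

Apply Lemma 3(b) to columns $p\ne q$, and Lemma 3(c) when $p=q$. The upper bound follows from

$$\tfrac12\sum_{p,q}(1+C_p)(1+C_q)+\tfrac12\sum_p(1+C_p)\preceq\tfrac12(d+L)(d+L+1).$$

The lower bound holds because every component has at least $d-L$ empty columns.

(iii) Consider the two maps from $H_L^d$ to $H_L^m$ given by

$$(\Gamma f)_j=\sum_qc_{jq}^*f_q,\qquad(\Gamma'f)_j=\sum_qb_{jq}f_q .$$

Applying Lemma 3(a) to $\Gamma^*$, column by column, gives $\|\Gamma\|\le\sqrt{d+L}$. The map $\Gamma'$ preserves each $H^U$, and at most $L$ of the $b_{jq}$ are nonzero there. Hence $\|\Gamma'\|\le KL$.

The terms of $(X_0\xi)_{ij}$ with exactly one raising operator add up to $g_{ij}+g_{ji}$, where

$$g_{ij}=\sum_pc_{ip}\zeta_{jp},\qquad\zeta_{jp}=\sum_q(c_{jq}^*+b_{jq})\xi_{pq}.$$

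We have $\|\zeta\|\le\sqrt{d+L}+KL$. Lemma 3(a) and (4.2) give

$$\sum_{i:\,ij\in E}\|g_{ij}\|^2\le(\Delta+L)\sum_p\|\zeta_{jp}\|^2 .$$

So these terms have total norm at most $\sqrt{2(\Delta+L)}\,\|\zeta\|$.

The remaining terms have types $c^*b$, $bc^*$ and $bb$. Each is obtained by applying $\Gamma$ or $\Gamma'$ in the index $q$, then $\Gamma$ or $\Gamma'$ in the index $p$, and keeping only the coordinates in $E$. Their norms sum to at most $2KL\sqrt{d+L}+K^2L^2$.

(iv) Use Lemma 3(c) with $S$ the set of all sites. Take $f_{(i,p)(j,q)}=u_{ij}\xi_{pq}$ for edges $ij$ with $i<j$, and zero otherwise. □

*Proof of Theorem 1.* For $e=ij$ we have

$$x_e^TAx_e=z_i^TAz_i+z_j^TAz_j-2z_i^TAz_j. \tag{4.3}$$

The vectors $(\sqrt{w_{ij}}(a_i+a_j))_{ij\in E}$, for $a\in\mathbb R^m$, form a deterministic subspace of dimension at most $m$. Let $P$ project onto its orthogonal complement, and put $T=P\operatorname{diag}(\sqrt w)X$. By (4.3), $\mathcal V_w\succeq4T^TT$.

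Let $\xi\in\mathrm{Sym}\otimes H_L$ be a unit vector. Lemma 4 gives four estimates.

- By (i), $\|\operatorname{diag}(\sqrt w)X_+\xi\|$ is within $\sqrt{\Delta L}+L$ of $\sqrt W$.
- By (iv), applied to an orthonormal basis of $\ker P$, the projection changes this vector by at most $(L+2)\sqrt m$.
- By (ii) and duality, $\|X_-\xi\|\le\sqrt D+L$.
- By (iii) and $4\le L\le KL\le\sqrt d$, we have $\|X_0\xi\|\le\sqrt{2d\Delta}+2KL\sqrt\Delta+5KL\sqrt d$.

Adding these and using $\Delta\le m$, we get

$$\sqrt W-\rho\le\|T\xi\|\le\sqrt W+\rho .$$

Let $B=T^TT-(W+\rho^2)I$. We have shown that multiplication by $B$, compressed to $\mathrm{Sym}\otimes H_L$, has norm at most $2\rho\sqrt W$.

The entries of $B$ are polynomials of degree at most 4, so multiplication by $B$ raises the order by at most 4. For a deterministic $A$, the vectors $A,BA,\dots,B^{L/4}A$ therefore all lie in $\mathrm{Sym}\otimes H_L$, and they can be computed with the compression. Summing over an orthonormal basis of $\mathrm{Sym}$ gives

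$$\mathbb E\operatorname{tr}B^{L/2}\le D\,(2\rho\sqrt W)^{L/2}.$$

By Markov's inequality, $\|B\|\le2(1+\eta)\rho\sqrt W$ with the stated probability. On this event, $\lambda_{\min}(T^TT)\ge(\sqrt W-\rho)^2-2\eta W$. □

## 4.2 Our Mechanism

We now choose the task assignment and the effort levels.

**Definition 3 (Random pool).** Fix a law on $\mathbb R$ with mean 0, variance 1 and subexponential tails. An object is the image, under an invertible affine map common to all objects, of a vector with i.i.d. coordinates from this law. The pool consists of $m$ independent objects, and $F$ is the law of the difference of two new ones. We let $d\to\infty$ with $m\le d^{2-\delta}$, for a fixed $\delta>0$.

This includes Gaussian objects with any nonsingular covariance. For the efforts $t$ of the hired workers, define

$$J(t)=\frac{2D}{\sum_e\pi_e}+\alpha\sum_et_e,\qquad W(t)=\frac{\sum_e\pi_e}{\max_e\pi_e}. \tag{4.4}$$

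The quantity $W(t)$ is an effective number of workers. Given $t$ and an assignment, our mechanism pays as in Lemma 1 and estimates as in Lemma 2.

**Theorem 2.** *For a random pool, each of the following holds with probability $1-o(1)$.*

*(a) Every solution of MLSW costs at least $(1-o(1))J(t)$, where $t$ is its effort profile. This includes solutions that inspect the pool or repeat pairs.*

*(b) Fix $t$ and an assignment, independently of the pool, such that*

$$\beta:=\frac{\sqrt D+\sqrt{2d\Delta}}{\sqrt{W(t)}}\le1-\delta .$$

*Then our mechanism has $t$ as its UDSE, gives every worker utility zero, and costs at most $(1+o(1))(1-\beta)^{-2}J(t)$.*

*(c) Fix an assignment with $N\ge(1+\delta)D$ and $d\Delta=o(N)$, and let all noise variances equal $\sigma^2$. Then the worst-case error of our mechanism is*

$$(2+o(1))\,\frac{\sigma^2D}{N-D},$$

*and no estimator does better on these labels.*

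*Proof.* The problem and the mechanism are equivariant under invertible affine maps, so we take the map to be the identity. If $\kappa$ is the fourth moment of a coordinate, expanding the square gives

$$\|A\|_{(F)}^2=8\|A\|^2+4(\operatorname{tr}A)^2+(2\kappa-6)\sum_pA_{pp}^2 . \tag{4.5}$$

Thus $\Sigma\succ0$, since $\kappa\ge1$, and $\Sigma-8I$ has trace norm $O(d)$.

With probability $1-o(1)$, all coordinates of the pool are at most $\log^2d$ in absolute value. Condition on this event, and standardize the coordinates again. The shift does not affect differences, and the rescaling multiplies $\mathcal V_w$ by $1+o(1)$. So we may apply Theorem 1 with

$$K=2\log^2d,\qquad L=4\lceil\log^3d\rceil,\qquad\eta=1/\log d .$$

Its failure probability is then $d^{-\omega(1)}$, and $KL(\sqrt m+\sqrt d)=o(\sqrt D)$.

(a) By Hoeffding's inequality, with probability $1-o(1)$ we have $\|z_i\|^2=(1+o(1))d$ and $\langle z_i,z_j\rangle=o(d)$, uniformly over $i\ne j$.

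Let $S$ consist of the matrices $A$ that have zero diagonal and satisfy $z_i^TAz_i=0$ for all $i$. Then $\dim S\ge D-d-m=(1-o(1))D$, and $\Sigma|_S=8I$. By (4.3), for any pairs and any efforts,

$$\operatorname{tr}(\mathcal V_\pi|_S)\le\sum_{e=ij}\pi_e\|z_iz_j^T+z_jz_i^T\|^2\le(4+o(1))D\sum_e\pi_e .$$

Lemma 2 and the inequality between harmonic and arithmetic means bound the worst-case error from below by

$$\frac{8(\dim S)^2}{\operatorname{tr}(\mathcal V_\pi|_S)}\ge\frac{(2-o(1))D}{\sum_e\pi_e}.$$

By individual rationality, the expected payments total at least $\sum_et_e$ for every $M^*$.

(b) Theorem 1 with $w_e=\pi_e/\max_f\pi_f$ gives

$$\lambda_{\min}(\mathcal V_\pi)\ge(4-o(1))(1-\beta)^2\sum_e\pi_e .$$

Since $\operatorname{tr}\Sigma=(8+o(1))D$, Lemma 2 gives the required bound on the error.

Now apply Theorem 1 once for each $e$, with $w_e$ replaced by zero. By a union bound over $N\le m^2$ events, the rank remains $D$ after any one worker is deleted. So Lemma 1 applies, and the expected payments total $\sum_et_e$.

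(c) Passing to subsequences, assume $D/N\to\gamma\in[0,1)$. Part (b) applies, with a smaller $\delta$, and its proof gives $\lambda_{\min}(\mathcal V)=\Omega(N)$. It remains to find the limiting spectrum.

Put $U=X_+/\sqrt N$ and $U'=X_-^*/\sqrt D$. Both raise the order by exactly 2. On vectors of any bounded order, Lemma 4 gives, in operator norm,

$$U^*U=I+o(1),\qquad U'^*U'=I+o(1),\qquad X/\sqrt N=U+\sqrt\gamma\,U'^*+o(1).$$

Start from a deterministic unit matrix $\varphi_0$. Define $\varphi_1=U\varphi_0$, $\varphi_2=U'\varphi_1$, $\varphi_3=U\varphi_2$, and so on. These vectors have distinct orders and norms $1+o(1)$. With $\varphi_{-1}=0$, they satisfy

$$\frac{X\varphi_{2k}}{\sqrt N}=\varphi_{2k+1}+\sqrt\gamma\,\varphi_{2k-1}+o(1),\qquad\frac{X^T\varphi_{2k+1}}{\sqrt N}=\varphi_{2k}+\sqrt\gamma\,\varphi_{2k+2}+o(1),$$

uniformly in $\varphi_0$.

Hence $D^{-1}\mathbb E\operatorname{tr}(X^TX/N)^k$ converges to the weighted number of closed walks of length $2k$ from the end of a half-line with edge weights $1,\sqrt\gamma,1,\sqrt\gamma,\dots$. These numbers are the moments of the Marchenko–Pastur law of ratio $\gamma$ [3]. So the expected spectral distribution converges to that law.

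The convergence also holds in probability. For $\gamma=0$, this is because the limit is a point mass. For $\gamma>0$, resampling $z_i$ changes $\deg(i)$ rows of $X$, and so changes each value of the spectral distribution function by at most $\deg(i)/D$. The Efron–Stein inequality then bounds its variance by $O(N\Delta/D^2)=o(1)$.

By (4.3), the map $A\mapsto(x_e^TAx_e)_e$ differs from $-2X$ by a map of rank at most $m=o(D)$. So $\mathcal V/(4N)$ has the same limiting spectrum. Its eigenvalues are bounded away from zero, and the mean of $1/x$ under the limit law is $1/(1-\gamma)$. Therefore

$$\operatorname{tr}\mathcal V^{-1}=(1+o(1))\frac{D}{4(N-D)}.$$

Finally, $\operatorname{tr}(\Sigma\mathcal V^{-1})=8\operatorname{tr}\mathcal V^{-1}+O(d/N)$, and Lemma 2 completes the proof. □

The designer should therefore choose efforts by minimizing $J$, which involves neither $M^*$ nor the pool.

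**Corollary 2.1.** *Suppose a minimizer of $J$ hires $N$ workers whose precisions are within a constant factor of each other, where $N/d^2\to\infty$ and $N\le\binom m2$. Then for any fixed assignment of load $O(N/m)$, with probability $1-o(1)$, our mechanism solves MLSW up to a factor $1+o(1)$.*

*Proof.* We have $W(t)=\Omega(N)$ and $m/d\to\infty$, so $\beta\to0$. Compare parts (a) and (b). □

The proof of part (c) also shows that the terms $\sqrt W$ and $\sqrt D$ in Theorem 1 are sharp, since the support of the limit law begins at $(1-\sqrt\gamma)^2$.

## 4.3 The Threshold for Identifiability

Theorem 1 needs $N$ to exceed $D$ by a margin. We now ask how much reuse is possible with no margin at all. Here "almost every pool" means every pool outside the zero set of a nonzero polynomial. Pools drawn from any density qualify with probability one.

**Theorem 3.** *If an assignment has load $\Delta<d/2$, then $\operatorname{rank}\mathcal V=\min(N,D)$ for almost every pool. For every $d\ge3$, there is an assignment with $D$ pairs and load $\lfloor d/2\rfloor+1$ for which $\operatorname{rank}\mathcal V<D$ on every pool.*

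We argue by contradiction. A loss of rank produces a large space of stress matrices, of the kind used in [10]. We then show that a small load leaves no room for them.

Let $Z$ be the $m\times d$ matrix with rows $z_i^T$, and let $\mathbf e_1,\dots,\mathbf e_m$ be the standard basis of $\mathbb R^m$. Let $\mathcal L$ be the space of matrices

$$\Omega=\sum_{ij\in E}\omega_{ij}(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^T .$$

The map $\Phi_Z(\Omega)=Z^T\Omega Z=\sum_e\omega_ex_ex_e^T$ has the same rank as $\mathcal V$.

**Lemma 5.** *Suppose that for almost every $Z$, the map $\Phi_Z$ has rank $D-1$ and a nonzero kernel. Then there are integers $r\ge1$ and $k=d-r\ge0$, an $r$-dimensional space $V$ with a nondegenerate symmetric bilinear form $\mathsf b$, subspaces $\mathcal S\subseteq\mathcal L$ and $\mathcal T\subseteq\mathbb R^m\otimes V$, and integers $r_j\le\Delta$, such that:*

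*(i) $\dim\mathcal S>\binom{k+1}2$, and $\mathcal T$ has codimension at most $kr$;*

*(ii) the form $\Omega\otimes\mathsf b$ vanishes on $\mathcal T\times\mathcal T$ for every $\Omega\in\mathcal S$;*

*(iii) for each $j$, the $j$-th rows of the matrices in $\mathcal S$ form a space of dimension at most $\Delta-r_j$, and $\dim(\mathcal T\cap(\mathbf e_j\otimes V))\ge r-r_j$.*

*Proof.* On some open set of pools, the image of $\Phi_Z$ is the orthogonal complement of a smoothly varying symmetric matrix $M=M(Z)$ of constant rank $r\ge1$. Fix $Z$ in this set. Put $\mathcal K=\ker M$ and $V=\mathbb R^d/\mathcal K$, and let $\mathsf b$ be the form induced by $M$.

Write $M_Y$ for the derivative of $M$ in the direction $Y\in\mathbb R^{m\times d}$. Since the rank is constant, $u^TM_Yv=0$ for $u,v\in\mathcal K$. Differentiating $\operatorname{tr}(Z^T\Omega ZM)=0$ gives

$$2\operatorname{tr}(Y^T\Omega ZM)+\operatorname{tr}(Z^T\Omega Z\,M_Y)=0\qquad\text{for all }\Omega\in\mathcal L. \tag{4.6}$$

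Define

$$\mathcal S=\{\Omega\in\mathcal L:\Omega ZM=0\},\qquad\mathcal T_0=\{Y:M_Y\mathcal K=0\}.$$

Let $\mathcal T$ be the image of $\mathcal T_0$ when rows are reduced modulo $\mathcal K$.

(i) If $\Omega\in\mathcal S$, then $\Phi_Z(\Omega)$ has range in $\mathcal K$. Conversely, if $\Phi_Z(\Omega)$ has range in $\mathcal K$, the second term of (4.6) vanishes for every $Y$, and so $\Omega\in\mathcal S$. Every symmetric matrix with range in $\mathcal K$ is orthogonal to $M$, and hence lies in the image of $\Phi_Z$. Therefore

$$\dim\mathcal S=\binom{k+1}2+\dim\ker\Phi_Z>\binom{k+1}2 .$$

Each $M_Y$ maps $\mathcal K$ into $\mathcal K^\perp$, so $\mathcal T_0$ is defined by at most $kr$ linear conditions.

(ii) Let $\Omega\in\mathcal S$ and $Y,\tilde Y\in\mathcal T_0$. The symmetric matrices $M_Y$ and $M_{\tilde Y}$ kill $\mathcal K$, so they have the forms $MCM$ and $M\tilde CM$.

The dimension of $\mathcal S$ is constant near $Z$, so $\Omega$ extends to a smooth family in $\mathcal L$ satisfying $\Omega ZM=0$. Let $\Omega'\in\mathcal L$ be its derivative along $Y$. Since $\Omega ZM_Y=0$, differentiation gives $\Omega YM=-\Omega'ZM$. Now apply (4.6) to $\Omega'$ and $\tilde Y$:

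$$2\operatorname{tr}(\tilde Y^T\Omega YM)=\operatorname{tr}(\tilde C\,MZ^T\Omega'ZM)=-\operatorname{tr}(\tilde C\,MZ^T\Omega\,YM)=0 .$$

The last step uses $MZ^T\Omega=0$.

(iii) Let $r_j$ be the rank of the vectors $M(z_j-z_i)$, $ij\in E$. For $\Omega\in\mathcal S$, the coefficients $(\omega_{ij})_i$ form a linear dependency among these vectors, and they determine row $j$. This proves the first claim.

Suppose $u$ is orthogonal to all these vectors, and take $Y=\mathbf e_ju^T$. The first term of (4.6) then vanishes for every $\Omega\in\mathcal L$. So $M_Y$ is orthogonal to the image of $\Phi_Z$, which makes it a multiple of $M$, and $Y\in\mathcal T_0$. Modulo $\mathcal K$, such vectors $u$ form a space of dimension $r-r_j$. □

The next lemma divides the codimension of $\mathcal T$ among the objects. It uses a filtration of Harder–Narasimhan type [13].

**Lemma 6.** *In the setting of Lemma 5, there are numbers $\mu_j\in[0,r_j]$ with $\sum_j\mu_j\le kr$ such that every nonzero $\Omega\in\mathcal S$ has a nonzero entry $\Omega_{ij}$, possibly with $i=j$, for which $\mu_i+\mu_j\ge r$.*

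*Proof.* For a subspace $P\subseteq\mathbb R^m$, let $\tau(P)=\dim(\mathcal T\cap(P\otimes V))$. This function is supermodular:

$$\tau(P+P')+\tau(P\cap P')\ge\tau(P)+\tau(P').$$

It follows that $\tau(P)-\lambda\dim P$ has a largest maximizer, and that this maximizer grows as $\lambda$ decreases. It is $0$ for $\lambda>r$, and $\mathbb R^m$ for $\lambda=0$. We obtain a chain and breakpoints

$$0=P_0\subset P_1\subset\dots\subset P_n=\mathbb R^m,\qquad r\ge\ell_1>\dots>\ell_n\ge0,$$

such that both $P_{a-1}$ and $P_a$ are maximizers at $\lambda=\ell_a$.

We claim that every $\Omega\in\mathcal S$, viewed as a bilinear form, satisfies

$$\Omega(P_a,P_b)=0\quad\text{whenever }\ell_a+\ell_b>r. \tag{4.7}$$

Let $h$ be the rank of $\Omega$ on $P_a\times P_b$, with left and right kernels $P_a'$ and $P_b'$. The image of $\mathcal T\cap(P_a\otimes V)$ in $(P_a/P_a')\otimes V$ has dimension $\tau(P_a)-\tau(P_a')\ge\ell_ah$. The corresponding image for $b$ has dimension at least $\ell_bh$. By Lemma 5(ii), these images annihilate each other under a perfect pairing of spaces of dimension $rh$. So $(\ell_a+\ell_b)h\le rh$, which proves (4.7).

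Choose sets $\emptyset=I_n\subset\dots\subset I_0=[m]$ such that $\{\mathbf e_j:j\in I_a\}$ is a basis of $\mathbb R^m$ modulo $P_a$. This is done by extending each set to the next. For $j\in I_{a-1}\setminus I_a$, put $\lambda_j=\ell_a$ and $\mu_j=r-\lambda_j\ge0$.

Since $\tau(P_a)-\tau(P_{a-1})=\ell_a|I_{a-1}\setminus I_a|$, we have $\sum_j\lambda_j=\dim\mathcal T$. Thus $\sum_j\mu_j$ is the codimension of $\mathcal T$, which is at most $kr$.

For $j\in I_{a-1}\setminus I_a$, the vector $\mathbf e_j$ is not in $P_{a-1}$. Adjoining it increases $\tau$ by at least $r-r_j$. Since $P_{a-1}$ is a maximizer at $\ell_a$, we get $r-r_j\le\ell_a$, that is, $\mu_j\le r_j$.

For the same $j$, there is a vector $f_j\in P_a$ that differs from $\mathbf e_j$ by a combination of vectors $\mathbf e_i$ with $\lambda_i<\lambda_j$. Given $\Omega\ne0$, choose a nonzero entry $\Omega_{ij}$ with $\lambda_i+\lambda_j$ as small as possible. Then $\Omega(f_i,f_j)=\Omega_{ij}\ne0$. By (4.7), $\lambda_i+\lambda_j\le r$, and so $\mu_i+\mu_j\ge r$. □

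*Proof of Theorem 3.* The rank of $\Phi_Z$ takes its maximum value for almost every $Z$. Suppose this value is less than $\min(N,D)$. The matrices $xx^T$ span $\mathrm{Sym}$, so adding an edge on two new objects raises the rank by one. Add such edges until the rank is $D-1$. The load is unchanged and the kernel is still nonzero, so Lemmas 5 and 6 apply.

By Lemma 6, the entries $\Omega_{ij}$ with $i\le j$ and $\mu_i+\mu_j\ge r$ span the dual space of $\mathcal S$. Choose a basis $\mathcal B$ among them. Let $n_j$ be the number of times $j$ occurs as an index in $\mathcal B$, where a diagonal entry counts twice. By Lemma 5(iii) and $\Delta\le(d-1)/2$,

$$n_j\le\Delta-r_j+1\le\frac{d+1}2-\mu_j .$$

On the interval $[0,(d+1)/2)$, which contains $r/2$ and every $\mu_j$, define

$$\theta(\mu)=\frac{k+1}{2r}\cdot\frac{\mu}{(d+1)/2-\mu}.$$

This function is nonnegative, increasing and convex, and $\theta(r/2)=1/2$. Hence $\theta(\mu_i)+\theta(\mu_j)\ge1$ for every entry in $\mathcal B$. It follows that

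$$\dim\mathcal S=|\mathcal B|\le\sum_jn_j\theta(\mu_j)\le\frac{k+1}{2r}\sum_j\mu_j\le\binom{k+1}2 .$$

This contradicts Lemma 5(i) and proves the first statement.

For the second, let $a=\lfloor d/2\rfloor+1$ and $b=d+1-a$. Take disjoint cliques on $a+1$ and $b+1$ objects. They have $D+1-(a-1)(b-1)\le D$ edges in total.

For almost every pool, their differences span subspaces of dimensions $a$ and $b$, which share a nonzero vector $v$. The matrices $x_ex_e^T$ of a simplex span all symmetric matrices with range in its subspace [1, Theorem 3]. So $vv^T$ lies in the span of each clique, and the edges are dependent. Dependence is a closed condition, so it holds for every pool. Finally, add disjoint edges until there are $D$. □

**Corollary 3.1.** *Let an assignment have load below $d/2$ and $N\ge D+1$. For almost every pool, the exact labels of any $D$ workers determine $M^*$, and every effort profile can be made a UDSE with all utilities zero.*

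*Proof.* Apply Theorem 3 to each subgraph with $D$ edges, and then apply Lemma 1. □

The count $D+1$ is the least possible for these payments. If only $D$ queries have rank $D$, none of them lies in the span of the others. A nearly regular assignment reaches this count with $2d+O(1)$ objects.

# 5 Conclusion

We have shown that the load of a task assignment is enough to certify its quality. A load below $d/2$ guarantees identifiability with the fewest possible labels. On random pools, a load small compared with $N/d$ gives an error that asymptotically does not depend on the graph. With many workers of comparable precision, minimizing (4.4) replaces the heuristic of [1] by an asymptotically optimal choice of efforts.

## 5.1 Future Directions

Theorem 3 leaves one load undecided, namely $\Delta=d/2$ for even $d$. There is also a gap between our two thresholds. For $N=(1+\varepsilon)D$, Theorem 1 gives a stable design when the load is a small multiple of $\varepsilon^2d$, and we do not know whether stability persists up to $(1/2-\varepsilon)d$. Finally, Theorems 1 and 2 assume independent coordinates, up to an affine map. It would be useful to extend them to log-concave objects and to clustered pools.
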